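\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dto}{\xrightarrow{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{\bf Beyond a Fixed Horizon: Sharp Central Limit Thresholds for Spectral Learning of Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral learning of hidden Markov models (SHMM) estimates the likelihood of a sequence of length $T$ from the moments of $N$ training triples. Ma and Rodu proved that the error is asymptotically normal when $T$ is fixed, the triples are independent and the projection is known. We let $T$ grow at any rate, and we allow a single training trajectory and an estimated projection. Under a standard forgetting condition, we (1) find the exact order of the error in the normal approximation, (2) derive the limit laws where that approximation fails, and (3) show that normalizing the estimate gives the best possible range of $T$. The answer depends on whether the all-ones vector lies in the range of the emission matrix. If it does not, the central limit theorem holds if and only if $T=o(\sqrt N)$, while the log-likelihood has a Berry--Esseen bound $C/\sqrt N$ uniformly over all sequences of all lengths. If it does, or after normalization, the theorem holds for sequences drawn from the model if and only if $T=o(N)$.
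\end{abstract}

\section{Introduction}

Hidden Markov models (HMMs) go back to \citet{BP} and are a standard description of sequential data in language, biology and finance. A fitted model is often used to compute the likelihood of a new sequence, which may be as long as the training record.

The spectral algorithm of \citet{HKZ} estimates this likelihood from moments, with no iterative optimization. Its $L^1$ error over sequences of length $T$ is small once the number $N$ of training triples is large compared with $T^2$. \citet{FRU} introduced the reduced form studied here and gave a relative error bound with the same dependence on $T$. The analysis of Hsu et al.\ has since been extended to finitely correlated states \citep{Fan} and to a single training trajectory \citep{Dai}. These results bound the size of the error but do not give its distribution.

\citet{TKD} placed the spectral parameter estimates within the asymptotic theory of M-estimation. The closest work to ours is \citet{MR}, whose Theorem 1 is a central limit theorem (CLT) for the estimated likelihood of one fixed sequence, with independent triples and a known projection. Their simulations show the approximation deteriorating as $T$ grows. We know of no earlier result that determines how large $T$ may be.

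We determine this range. Call a model \emph{balanced} if the all-ones vector lies in the range of its emission matrix. Under the assumptions of Section \ref{sec:ass}, as $N,T\to\infty$, the Kolmogorov distance between the standardized error and the normal law has the following exact order.
\begin{center}\small
\begin{tabular}{l|l|l|l}
\hline
Setting & Target sequence & Distance & CLT holds iff\\
\hline
unbalanced model & every sequence & $\min\{1,T/\sqrt N\}$ & $T=o(\sqrt N)$\\
balanced model & drawn from the HMM & $\min\{1,\sqrt{T/N}\}$ & $T=o(N)$\\
any model, normalized & drawn from the HMM & $\min\{1,\sqrt{T/N}\}$ & $T=o(N)$\\
\hline
\end{tabular}
\end{center}
We also obtain limit laws and confidence intervals with no restriction on the growth of $T$. These results use a forgetting condition that Ma and Rodu do not need. Without it, we still prove a Berry--Esseen bound that holds for all $N$ and $T$ and strengthens their theorem.

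The remainder of this section sets up the model and the estimator. Section \ref{sec:theory} contains the limit theory, Section \ref{sec:norm} treats normalization and inference, and Section \ref{sec:disc} is a discussion. The lemmas are proved in the supplemental materials.

\subsection{The hidden Markov model}

The hidden chain $h_t$ has $d\ge2$ states, initial law $\pi$ and transition matrix $Q_{ab}=\PP(h_{t+1}=a\mid h_t=b)$. Given the chain, the observations $X_t\in\{1,\dots,p\}$ are independent, with emission matrix $M_{ja}=\PP(X_t=j\mid h_t=a)$. Put $A_j=Q\diag(M^\top e_j)$, where $e_j$ is the $j$th unit vector. A sequence $x=x_{1:T}$ has likelihood
\[
P(x)=\one^\top A_x\pi,\qquad A_x=A_{x_T}\cdots A_{x_1}.
\]
The model is balanced when $\one\in\range(M)$. For $M$ of rank $d$, this always holds if $p=d$ and fails for almost every $M$ if $p>d$.

\subsection{Spectral learning of HMM}

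We regard the estimator as a function of a table $\theta=(\theta_{ijk})\in\mathbb R^{p^3}$. Let $\theta_0$ be the law of $(X_1,X_2,X_3)$, and let $\hat\theta$ be the frequency table of the $N$ training triples. The bigram matrix is $B(\theta)_{ji}=\sum_k\theta_{ijk}$. The projection $U$ consists of the top $d$ left singular vectors of either $B(\theta_0)$ (\emph{known} $U$) or $B(\theta)$ (\emph{estimated} $U$). With $y_j=U^\top e_j$, set
\begin{gather*}
\mu=\sum_{ijk}\theta_{ijk}\,y_i,\qquad
\Sigma=\sum_{ijk}\theta_{ijk}\,y_jy_i^\top,\qquad
K(y)=\sum_{ijk}\theta_{ijk}\,y_ky_i^\top(y_j^\top y),\\
P_\theta(x)=\mu^\top\Sigma^{-1}K(y_{x_T})\Sigma^{-1}\cdots K(y_{x_1})\Sigma^{-1}\mu .
\end{gather*}
This expression depends on $U$ only through $\Pi=UU^\top$. The SHMM estimate is $\hat P(x)=P_{\hat\theta}(x)$. On samples where a statistic is undefined, it may be given any real value.

\section{Theoretical Properties of SHMM}\label{sec:theory}

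\subsection{Assumptions}\label{sec:ass}

All results hold for known and for estimated $U$, and for each of two sampling designs.
\begin{itemize}
\item[(D1)] The $N$ triples are independent with law $\theta_0$.
\item[(D2)] They are the $N$ overlapping triples of one trajectory, where $Q$ is primitive and $\pi$ is stationary.
\end{itemize}
We use two assumptions on the model.
\begin{itemize}
\item[(A1)] Invertibility: $\Sigma(\theta_0)$ is invertible. Equivalently, $M$ and $Q$ have rank $d$ and $\pi>0$.
\item[(A2)] Forgetting: for some $k_0$ and every sequence $w$ of length $k_0$, the matrix $A_w$ is nonzero and each of its columns is either zero or strictly positive.
\end{itemize}
Assumption (A1) is that of \citet{MR} and is in force throughout. Assumption (A2) holds if $Q$ is strictly positive and every symbol can be emitted. It also holds if $Q$ is primitive and $M$ is strictly positive. It is weaker than Condition 3 of \citet{HKZ}, which requires every $A_j$ to be strictly positive.

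Under (A2) no $A_j$ has a zero row, so every sequence has positive probability. Also $Q^{k_0}=\sum_wA_w$ is strictly positive, so $Q$ has a unique stationary law $\nu>0$.

The letters $c,C$ denote positive constants that depend on the model but not on $N$, $T$ or $x$.

\subsection{Asymptotic framework for growing horizons}

Let $U_0,\Pi_0,B_0$ be the values at $\theta_0$, and put $R=U_0^\top M$ and $D=\diag(\pi)$. Since $B_0=MQDM^\top$, we have $\range(U_0)=\range(M)$. Hence, at $\theta_0$,
\begin{equation}\label{eq:moments}
\mu=R\pi,\qquad \Sigma=RQDR^\top,\qquad K(y_j)=RA_jQDR^\top .
\end{equation}
For estimated $U$, the matrix $\Pi(\theta)$ is a spectral projection of $BB^\top$ and extends holomorphically to a complex neighborhood of $\theta_0$. We use the basis $U(\theta)=\Pi U_0(U_0^\top\Pi U_0)^{-1/2}$. For either choice of $U$,
\begin{equation}\label{eq:rep}
P_\theta(x)=b(\theta)^\top A_{x_T}(\theta)\cdots A_{x_1}(\theta)\,\pi(\theta),
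\end{equation}
where $A_j(\theta)=R^{-1}K(y_j)\Sigma^{-1}R$, $\pi(\theta)=R^{-1}\mu$ and $b(\theta)^\top=\mu^\top\Sigma^{-1}R$. These functions are holomorphic near $\theta_0$. By \eqref{eq:moments}, their values at $\theta_0$ are $A_j$, $\pi$ and $\one^\top$.

Write $Z_N=\sqrt N(\hat\theta-\theta_0)$, $\Gamma=\lim_N\Cov(Z_N)$ and $Z\sim\mathcal N(0,\Gamma)$. Derivatives are taken in $\theta$ and, unless stated otherwise, evaluated at $\theta_0$. Define
\[
s(x)^2=\nabla P_\theta(x)^\top\,\Gamma\,\nabla P_\theta(x).
\]
Under (D1) with known $U$, this is the variance in the theorem of Ma and Rodu, because the moments are linear in $\theta$. For a random variable $G$ let $d_K(G)=\sup_z|\PP(G\le z)-\Phi(z)|$. The error in their CLT is
\[
\kappa_N(x)=d_K\Big(\sqrt N\,\frac{\hat P(x)-P(x)}{s(x)}\Big).
\]
Here $x$ is held fixed and only the training data are random. We set $\kappa_N(x)=1$ if $s(x)=0$.

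The first lemma is a delta method with an explicit error. Bounds of this kind for independent data appear in \citet{PM}. Ours is derived from a Markov chain estimate of \citet{HP}.

\begin{lemma}\label{lem:delta}
We have $Z_N\dto Z$ and $\sup_N\E|Z_N|^4<\infty$. If $a^\top\Gamma a=1$ and a statistic $G$ satisfies $|G-a^\top Z_N|\le\delta|Z_N|^2$ on an event $\mathcal E$, then
\[
d_K(G)\le C\big(\delta+|a|/\sqrt N\big)+\PP(\mathcal E^c).
\]
\end{lemma}

\begin{theorem}\label{thm:general}
Under (A1) alone, for all $N,T\ge1$,
\[
\sum_{x\in\{1,\dots,p\}^T}s(x)\,\kappa_N(x)\le \frac{CT^2}{\sqrt N}.
\]
\end{theorem}

\begin{proof}
Fix a small $\rho>0$ and consider the complex polydisc of radius $\rho/T$ about $\theta_0$. Since $\sum_j\|A_ju\|_1\le\|u\|_1$, on this polydisc we have $\sum_j\|A_j(\theta)u\|_1\le(1+C/T)\|u\|_1$. Thus $\sum_x|P_\theta(x)|\le C$ there, by \eqref{eq:rep}.

Let $\omega(x)$ be the average of $|P_\theta(x)|$ over the boundary torus of the polydisc, so that $\sum_x\omega(x)\le C$. By Cauchy's formula, the first and second derivatives of $P_\theta(x)$ on the polydisc of half the radius are at most $CT\omega(x)$ and $CT^2\omega(x)$. In particular $s(x)\le CT\omega(x)$.

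If $s(x)>0$, apply Lemma \ref{lem:delta} with
\[
a=\frac{\nabla P_\theta(x)}{s(x)},\qquad
\delta=\frac{CT^2\omega(x)}{s(x)\sqrt N},\qquad
\mathcal E=\Big\{|Z_N|\le\frac{\rho\sqrt N}{2T}\Big\}.
\]
Markov's inequality gives $\PP(\mathcal E^c)\le CT/\sqrt N$. Therefore $s(x)\kappa_N(x)\le CT^2\omega(x)/\sqrt N$, and we sum over $x$.
\end{proof}

For fixed $x$ with $s(x)>0$, this gives the theorem of Ma and Rodu with rate $N^{-1/2}$. If $s(x)=0$, the same Taylor expansion gives their degenerate limit.

From now on we also assume (A2). The next lemma expands the logarithm of the estimate on a neighborhood that does not shrink with $T$. Define
\[
\ell_\theta(x_{1:t})=\log\frac{P_\theta(x_{1:t})}{P_\theta(x_{1:t-1})},\qquad
m_T(\theta)=\sum_{x_{1:T}}P_\theta(x_{1:T}),\qquad \bar K=\sum_jK(y_j).
\]
At $\theta_0$ the matrix $\bar K\Sigma^{-1}$ is similar to $Q$. Let $\lambda(\theta)$ be its simple eigenvalue near $1$.

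\begin{lemma}\label{lem:log}
There are $\gamma<1$ and a real ball $\mathcal B$ about $\theta_0$ on which $P_\theta(x)>0$ for all sequences $x$ of all lengths. On $\mathcal B$, the following hold for all derivatives of order at most three.
\begin{itemize}
\item[(a)] The derivatives of $\ell_\theta(x)$ are bounded by $C$. For two sequences with the same last $k$ symbols they differ by at most $C\gamma^k$.
\item[(b)] The derivatives of $\log\lambda$ and of $\log m_T-T\log\lambda$ are bounded by $C$.
\end{itemize}
\end{lemma}

The proof extends the contraction of the filter to complex arguments, a device used by \citet{HM} for the entropy rate. It is suited to our problem because the estimated operators can have negative entries.

Put $S(x)=\nabla\log P_\theta(x)$ and $H(x)=\nabla^2\log P_\theta(x)$. The event $\mathcal E=\{\hat\theta\in\mathcal B\}$ has $\PP(\mathcal E^c)\le C/N$. On this event, uniformly in $T$ and $x$,
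\begin{equation}\label{eq:exp}
\log\frac{\hat P(x)}{P(x)}=\frac{S^\top Z_N}{\sqrt N}+\frac{Z_N^\top HZ_N}{2N}+O\Big(\frac{T|Z_N|^3}{N^{3/2}}\Big),
\qquad |S|+|H|\le CT .
\end{equation}
The size of the first term is governed by $\sigma(x)=s(x)/P(x)=(S^\top\Gamma S)^{1/2}$. To describe it, let
\[
f=\Pi_0\one,\qquad \varepsilon=f-\one,\qquad g=M(M^\top M)^{-1}D^{-1}\nu .
\]
The model is balanced exactly when $\varepsilon=0$. Set $\iota=0$ for known $U$ and $\iota=1$ for estimated $U$.

\begin{lemma}\label{lem:drift}
(a) In an unbalanced model, $cT\le\sigma(x)\le CT$ for every sequence $x$.

(b) The table $\psi=\nabla\log\lambda$ is $\psi_{ijk}=g_if_j\varepsilon_k-\iota\,g_i\varepsilon_j$. In particular $\psi=0$ in a balanced model. Moreover,
\[
\tau^2:=\psi^\top\Gamma\psi=
\begin{cases}
\E\big[g_{X_1}^2f_{X_2}^2\varepsilon_{X_3}^2\big]+\iota\,\E\big[g_{X_1}^2\varepsilon_{X_2}^2\big]&\text{under (D1)},\\[3pt]
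\E\big[(f_{X_1}-\iota)^2f_{X_2}^2\varepsilon_{X_3}^2\big]&\text{under (D2)}.
\end{cases}
\]
\end{lemma}

The reason for (a) is that, in an unbalanced model, sampling noise can rescale $K$ while leaving $\mu$, $\Sigma$ and $U$ unchanged. That error is repeated in all $T$ factors.

The last lemma concerns a target $X=X_{1:T}$ drawn from the HMM, always independently of the training data. It adapts the classical score asymptotics for HMMs \citep{BP,BRR} to the family $P_\theta$, whose members need not have mass one. For small $\eta\ge0$, let $\theta_\eta$ be the triple law of the HMM with the same $M$ and $\pi$ and with transition matrix
\[
Q_\eta=(1-\eta)Q+\eta\,\nu\one^\top .
\]
By \eqref{eq:moments}, $P_{\theta_\eta}$ is the likelihood of that HMM. Let $v=\partial_\eta\theta_\eta|_{\eta=0}$.

\begin{lemma}\label{lem:typical}
There is a matrix $J$ such that, as $T\to\infty$,
\[
\frac{S(X)-T\psi}{\sqrt T}\dto W\sim\mathcal N(0,J),\qquad
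\frac{H(X)}T\xrightarrow{p}\bar H=\nabla^2\log\lambda-J .
\]
Moreover $v\in\range(\Gamma)$ and $v^\top Jv>0$. The variable $W^\top\Gamma W$ has no atoms, and so is almost surely positive.
\end{lemma}

\subsection{The range of the central limit theorem}

For a standard normal $\xi$ and $\alpha>0$, let $\Lambda(\alpha)=d_K\big((e^{\alpha\xi}-1)/\alpha\big)$. Let
\[
\kappa_N^{\log}(x)=d_K\Big(\frac{\sqrt N}{\sigma(x)}\log\frac{\hat P(x)}{P(x)}\Big).
\]

\begin{theorem}\label{thm:every}
Assume (A1) and (A2). For all $N$, $T$ and $x$ with $\sigma(x)>0$,
\[
\kappa_N^{\log}(x)+\Big|\kappa_N(x)-\Lambda\Big(\frac{\sigma(x)}{\sqrt N}\Big)\Big|\le\frac{CT}{\sigma(x)\sqrt N}.
\]
Here $c\min\{1,\alpha\}\le\Lambda(\alpha)\le C\min\{1,\alpha\}$, and $\Lambda(\alpha)\sim\alpha/(e\sqrt{2\pi})$ as $\alpha\to0$.
\end{theorem}

\begin{proof}
Let $G=\sqrt N\log(\hat P/P)/\sigma$. On $\mathcal E$ the last two terms of \eqref{eq:exp} are $O(T|Z_N|^2/N)$. Apply Lemma \ref{lem:delta} with $a=S/\sigma$ and $\delta=CT/(\sigma\sqrt N)$. Since $|S|\le CT$ and $\sigma\le CT$, both $|a|/\sqrt N$ and $\PP(\mathcal E^c)$ are $O(\delta)$. This bounds $\kappa_N^{\log}$.

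With $\alpha=\sigma/\sqrt N$, the statistic defining $\kappa_N$ equals $(e^{\alpha G}-1)/\alpha$ on $\mathcal E$. Applying the same strictly increasing map to $G$ and $\xi$ preserves their Kolmogorov distance. Hence $|\kappa_N-\Lambda(\alpha)|\le\kappa_N^{\log}+\PP(\mathcal E^c)$.

Finally, $\Lambda(\alpha)=\sup_u\{\Phi((e^{\alpha u}-1)/\alpha)-\Phi(u)\}$. As $\alpha\to0$, the difference equals $\frac\alpha2u^2\Phi'(u)(1+o(1))$ uniformly for $|u|\le\alpha^{-1/4}$. For other $u$ it is at most $\Phi(-\alpha^{-1/4}/2)=o(\alpha)$. The maximum of $u^2\Phi'(u)$ is attained at $u^2=2$, which gives the asymptotic formula. The two-sided bound follows from this formula and $\Phi(-1/\alpha)\le\Lambda(\alpha)\le1$.
\end{proof}

The main result follows. We write $V\asymp_p b$ if both $V/b$ and $b/V$ are bounded in probability.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2).
\begin{itemize}
\item[(a)] In an unbalanced model, $\kappa_N^{\log}(x)\le C/\sqrt N$ for all $N$, $T$ and $x$. There is $n_0$ such that, for $N,T\ge n_0$ and every $x$,
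\[
c\min\{1,T/\sqrt N\}\le\kappa_N(x)\le C\min\{1,T/\sqrt N\}.
\]
Thus, however the targets are chosen, $\kappa_N(x)\to0$ as $N\to\infty$ if and only if $T=o(\sqrt N)$.
\item[(b)] In a balanced model, as $N,T\to\infty$ at any relative rate,
\[
\kappa_N(X)\asymp_p\min\{1,\sqrt{T/N}\}.
\]
Thus $\kappa_N(X)\to0$ in probability if and only if $T=o(N)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By Lemma \ref{lem:drift}(a), the right side in Theorem \ref{thm:every} is at most $C/\sqrt N$. By the same lemma, $\Lambda(\sigma/\sqrt N)$ has order $\min\{\sqrt N,T\}/\sqrt N$. The latter dominates when $n_0$ is large.

(b) Put $r=T/N$. Since $\psi=0$, Lemma \ref{lem:typical} gives $\sigma(X)\asymp_p\sqrt T$. The upper bound now follows from Theorem \ref{thm:every}. For the lower bound we may pass to a subsequence on which $r$ converges in $[0,\infty]$.

Suppose the limit is positive. Since $\hat P>0$ on $\mathcal E$, we have $\kappa_N\ge\Phi(-\sqrt N/\sigma)-C/N$. This suffices, because $\sqrt N/\sigma(X)=O_p(1)$.

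Suppose that $r\to0$. Consider deterministic targets along which $S/\sqrt T\to w$ and $H/T\to\bar H$, with $\varsigma=(w^\top\Gamma w)^{1/2}>0$. We will show that
\begin{equation}\label{eq:lower}
\liminf\frac{\kappa_N(x)}{\sqrt r}\ge c\,\frac{|\varsigma^2+\tr(\bar H\Gamma)|}{\varsigma}.
\end{equation}
By Skorokhod's representation, the convergence in Lemma \ref{lem:typical} can be realized almost surely. At $w=W$ the right side of \eqref{eq:lower} is almost surely positive, since $W^\top\Gamma W$ has no atoms. So \eqref{eq:lower} implies the lower bound.

In what follows, implied constants may depend on the chosen targets. Let $G=\sqrt N(\hat P-P)/s$ and $\xi_N=S^\top Z_N/\sigma$. The event $\{|Z_N|\le r^{-1/2}\}$ has probability $1-O(r^2)$. On it $|\hat\theta-\theta_0|\le T^{-1/2}$, so \eqref{eq:exp} applies for large $T$ and shows that $\log(\hat P/P)=O(\sqrt r|Z_N|)=O(1)$. Exponentiating \eqref{eq:exp} gives, on this event,
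\[
G=\xi_N+\sqrt r\,q_N(Z_N)+O(r|Z_N|^3),\qquad
q_N(z)=\frac{z^\top(H+SS^\top)z}{2\sigma\sqrt T}.
\]
The forms $q_N$ converge to $q(z)=z^\top(\bar H+ww^\top)z/(2\varsigma)$.

Let $\xi=w^\top Z/\varsigma$, which is standard normal. Fix a smooth compactly supported $\varphi$ with $\E\varphi'(\xi)=\E\,\xi^2\varphi'(\xi)=1$. This is possible because the two linear functionals of $\varphi$ are independent. Taylor's theorem and the fourth moment bound on $Z_N$ yield
\[
\frac{\E\varphi(G)-\E\varphi(\xi_N)}{\sqrt r}\longrightarrow\E\big[\varphi'(\xi)q(Z)\big].
\]
Since $\E[q(Z)\mid\xi]$ is an affine function of $\xi^2$, the limit equals
\[
\E q(Z)=\frac{\varsigma^2+\tr(\bar H\Gamma)}{2\varsigma}.
\]
Integration by parts gives $|\E\varphi(V)-\E\varphi(\xi)|\le\|\varphi'\|_1\,d_K(V)$ for any $V$. Lemma \ref{lem:delta} with $\delta=0$ gives $d_K(\xi_N)=O(N^{-1/2})=o(\sqrt r)$. Taking $V=\xi_N$ and $V=G$ proves \eqref{eq:lower}.
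\end{proof}

Together with Lemma \ref{lem:drift}(a), part (a) shows that the order $T^2/\sqrt N$ in Theorem \ref{thm:general} is attained for $n_0\le T\le\sqrt N$.

\subsection{Limit laws at and beyond the threshold}

In the next theorem both the training data and the target are random.

\begin{theorem}\label{thm:limits}
Assume (A1) and (A2), and let $N,T\to\infty$. Put $L=\log\{\hat P(X)/P(X)\}$ and $r=T/N$, and take $W$ and $Z$ independent.
\begin{itemize}
\item[(a)] In an unbalanced model, $\tau>0$ and $(\sqrt N/T)L\dto\mathcal N(0,\tau^2)$. In particular, if $T/\sqrt N\to\beta\in(0,\infty)$, then $\hat P(X)/P(X)\dto e^{\beta\tau\xi}$ with $\xi$ standard normal.
\item[(b)] In a balanced model,
\begin{align*}
L/\sqrt r&\dto W^\top Z&&\text{if }r\to0,\\
L&\dto\sqrt\beta\,W^\top Z+\tfrac\beta2Z^\top\bar HZ&&\text{if }r\to\beta\in(0,\infty),\\
L/r&\dto\tfrac12Z^\top\bar HZ&&\text{if }r\to\infty.
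\end{align*}
The first limit is normal given $W$. The other two are nondegenerate and are not normal, even given $W$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{lem:typical} gives $S(X)/T\to\psi$, and hence $\sigma(X)/T\to\tau$, in probability. In case (a), $\tau>0$ by Lemma \ref{lem:drift}(a), and \eqref{eq:exp} gives $(\sqrt N/T)L=\psi^\top Z_N+o_p(1)$.

In case (b), \eqref{eq:exp} reads
\[
L=\sqrt r\,(S/\sqrt T)^\top Z_N+\tfrac r2Z_N^\top\bar HZ_N+o_p(r).
\]
The limits follow because $S(X)$ and $Z_N$ are independent. Since $\lambda(\theta_\eta)=1$ and $\psi=0$, we have $v^\top(\nabla^2\log\lambda)v=0$. Thus $v^\top\bar Hv=-v^\top Jv<0$ with $v\in\range(\Gamma)$, so $\Gamma^{1/2}\bar H\Gamma^{1/2}$ has a negative eigenvalue. Given $W$, the moment generating functions of the last two limits are therefore infinite at large negative arguments.
\end{proof}

\section{Normalized SHMM}\label{sec:norm}

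\subsection{Motivation for normalizing}

By Lemma \ref{lem:log}(b), the term $T\psi$ that shortens the range in an unbalanced model is an error in the total mass of the estimate. This suggests using
\[
\tilde P_\theta(x)=\frac{P_\theta(x)}{m_T(\theta)},\qquad \tilde P=\tilde P_{\hat\theta}.
\]
The denominator is $\mu^\top\Sigma^{-1}(\bar K\Sigma^{-1})^T\mu$, which takes $O(d^3\log T)$ operations by repeated squaring. Normalizing a spectral estimate is a familiar step: \citet{HKZ} do so for one-step predictions. Our contribution is its effect on the limit theory.

\subsection{The optimal range}

\begin{theorem}\label{thm:norm}
Assume (A1) and (A2).
\begin{itemize}
\item[(a)] Whether or not the model is balanced, Theorems \ref{thm:every}, \ref{thm:main}(b) and \ref{thm:limits}(b) hold for $\tilde P$, with $s$ and $\sigma$ computed from $\tilde P_\theta$ and with $\bar H$ replaced by $-J$.
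\item[(b)] Let $T\to\infty$ with $N=O(T)$, and put $\eta=T^{-1/2}$. No function $\check P$ of the training data and $X$ satisfies $\check P/P_\theta(X)\to1$ in probability under $\theta$ for both $\theta=\theta_0$ and $\theta=\theta_\eta$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By Lemma \ref{lem:log}, $\tilde P_\theta>0$ on $\mathcal B$, and \eqref{eq:exp} holds with
\[
\tilde S=S-T\psi+O(1),\qquad \tilde H=H-T\nabla^2\log\lambda+O(1).
\]
Lemma \ref{lem:typical} gives $\tilde S/\sqrt T\dto W$ and $\tilde H/T\to-J$, with $v^\top(-J)v<0$. The earlier proofs used balance only to obtain the corresponding three facts.

(b) By Lemma \ref{lem:log}(a), the one-step conditional probabilities of the two HMMs have ratio $1+O(\eta)$. At most $3N+T$ symbols are observed. Conditioning on one symbol at a time, the second moment of the likelihood ratio of all the data, in either direction, is at most $(1+C\eta^2)^{3N+T}=O(1)$. The two sequences of laws are therefore mutually contiguous in the sense of Le Cam.

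If $\check P$ existed, we would thus have $P_{\theta_\eta}(X)/P(X)\to1$ in probability under $\theta_0$. But $m_T(\theta_\eta)=1$ and $\theta_\eta=\theta_0+\eta v+O(\eta^2)$, so expanding $\log\tilde P_\theta$ gives
\[
\log\frac{P_{\theta_\eta}(X)}{P(X)}=\eta\,v^\top\tilde S+\frac{\eta^2}2v^\top\tilde Hv+o_p(1)\dto v^\top W-\tfrac12v^\top Jv .
\]
This limit is nondegenerate, a contradiction.
\end{proof}

Part (b) also limits the CLT for other estimators. If $\check P\ge0$, then for any scale $s_N(x)>0$ we have $d_K((\check P-P)/s_N)\ge\Phi(-P/s_N)$. A CLT for $\check P$ therefore forces $s_N/P\to0$, and hence $\check P/P\to1$. So no nonnegative estimator satisfies such a CLT beyond $T=o(N)$, uniformly over a neighborhood of the model.

\subsection{Confidence intervals at every horizon}

Let $\hat\Gamma$ be a consistent positive semidefinite estimate of $\Gamma$ from the training data. One may use $\diag(\hat\theta)-\hat\theta\hat\theta^\top$ under (D1), and batch means under (D2).

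\begin{corollary}
Assume (A1) and (A2), and fix $\alpha\in(0,1)$.
\begin{itemize}
\item[(a)] Let $\hat S$ be the gradient of $\log P_\theta(x)$ at $\hat\theta$, and let $\hat\sigma^2=\hat S^\top\hat\Gamma\hat S$. In an unbalanced model, the interval
\[
\log\hat P(x)\pm\Phi^{-1}(1-\alpha/2)\,\hat\sigma/\sqrt N
\]
covers $\log P(x)$ with probability tending to $1-\alpha$, uniformly in $T$ and $x$.
\item[(b)] Let $\hat J$ be the positive semidefinite part of $-T^{-1}\nabla^2\log\tilde P_\theta(X)$ at $\hat\theta$. Let $t_u$ be the $u$-quantile of
\[
\sqrt r\,W_*^\top Z_*-\tfrac r2Z_*^\top\hat JZ_*,\qquad r=T/N,
\]
for independent $W_*\sim\mathcal N(0,\hat J)$ and $Z_*\sim\mathcal N(0,\hat\Gamma)$. In any model, as $N,T\to\infty$ at any relative rate,
\[
\PP\big(\log\tilde P(X)-t_{1-\alpha/2}\le\log P(X)\le\log\tilde P(X)-t_{\alpha/2}\big)\to1-\alpha,
\]
where the probability is over the training data and $X$.
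\end{itemize}
\end{corollary}

\begin{proof}
(a) On $\mathcal E$, Lemma \ref{lem:log} gives $|\hat\sigma^2-\sigma^2|\le CT^2(|\hat\theta-\theta_0|+|\hat\Gamma-\Gamma|)$. Since $\sigma\ge cT$, the ratio $\hat\sigma/\sigma$ tends to $1$ in probability, uniformly in $T$ and $x$. Now apply Theorem \ref{thm:main}(a).

(b) The third derivative bound gives $\hat J\to J$ in probability. Pass to a subsequence on which $\sqrt r/(\sqrt r+r)\to\beta\in[0,1]$. After division by $\sqrt r+r$, the error $\log(\tilde P/P)$ converges in law to $\beta W^\top Z-\frac12(1-\beta)Z^\top JZ$. The conditional law of the simulated variable, scaled in the same way, converges in probability to the same limit. By Lemma \ref{lem:typical} this limit is a nonconstant polynomial of a Gaussian vector. It has no atoms, so the coverage converges.
\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{The emission matrix sets the range.}
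\citet{MR} concluded from simulations that $N$ should greatly exceed $T$. Their example has $p=d=3$ and is therefore balanced. Their conclusion agrees with Theorem \ref{thm:main}(b), although they estimated the three moments from separate samples. For almost every model with $p>d$, the unnormalized estimate needs $N\gg T^2$.

\paragraph{Long sequences should be scored on the log scale.}
In an unbalanced model the CLT fails only because a normal error is exponentiated. On the log scale the approximation has accuracy $N^{-1/2}$ at every length. Normalization reduces the error on that scale from order $T/\sqrt N$ to order $\sqrt{T/N}+T/N$ for sequences drawn from the model.

\paragraph{Some cases remain open.}
The sharp thresholds are proved under (A2); without it we have only the upper bound of Theorem \ref{thm:general}. The model is fixed, and the constants in Theorem \ref{thm:main}(a) are not uniform near balanced models. Like the theorem of Ma and Rodu, our results are proved for discrete outputs.

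\appendix
\bigskip
\begin{center}{\large\bf SUPPLEMENTAL MATERIALS}\end{center}

\section{Proof for Lemma \ref{lem:delta}}

Let $\zeta_t$ be the $t$th triple under (D1), and let $\zeta_t=(X_t,X_{t+1},X_{t+2},h_{t+2})$ under (D2). On its states of positive probability, $\zeta_t$ is a stationary, irreducible, aperiodic finite Markov chain. Let $\mathsf P$ be its kernel, let $\chi(\zeta)$ be the indicator table of the triple minus $\theta_0$, and put $\Psi=\sum_{n\ge0}\mathsf P^n\chi$. Gordin's decomposition is
\[
\sqrt NZ_N=\sum_{t=1}^N\big[\Psi(\zeta_{t+1})-\mathsf P\Psi(\zeta_t)\big]+\Psi(\zeta_1)-\Psi(\zeta_{N+1}).
\]
The summands are bounded stationary martingale differences. So $\Gamma$ exists and equals their covariance, and Azuma's inequality bounds the moments of $Z_N$. Also,
\begin{equation}\label{eq:kernel}
|u^\top Z_N|\le C|u|/\sqrt N\quad\text{almost surely, for }u\in\ker\Gamma .
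\end{equation}

We use the following case of \citet[Corollary 9.2]{HP}. For a centered vector-valued function of a stationary, irreducible, aperiodic finite chain, with invertible asymptotic covariance, the Prokhorov distance between the normalized sum and its Gaussian limit is $O(N^{-1/2})$. Apply this to the projection of $\chi$ on $\range(\Gamma)$, and use \eqref{eq:kernel} for the other component. By the coupling theorem of \citet{St}, we can then construct $Z$ so that
\[
\PP\big(|Z_N-Z|>C/\sqrt N\big)\le C/\sqrt N .
\]

Put $\xi=a^\top Z$ and $Z^\perp=Z-\xi\Gamma a$. Then $\xi$ is standard normal and independent of $Z^\perp$, and $|\Gamma a|^2+\E|Z^\perp|^2=\tr\Gamma$. Outside an event of probability at most $\PP(\mathcal E^c)+C/\sqrt N$,
\[
|G-\xi|\le C\delta\xi^2+Y,\qquad Y=C\delta(1+|Z^\perp|^2)+C|a|/\sqrt N .
\]
There the events $\{G\le z\}$ and $\{\xi\le z\}$ can differ only if $|\xi-z|\le2Y$ or $|\xi-z|\le2C\delta\xi^2$. By independence, the first possibility has probability at most $4\Phi'(0)\E Y$. Splitting according to $k\le|\xi|<k+1$, the second has probability at most
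\[
\sum_{k\ge0}4C\delta(k+1)^2\Phi'(k)=O(\delta).
\]
Finally, $|a|\ge\|\Gamma\|^{-1/2}$, so the term $C/\sqrt N$ is absorbed in $C|a|/\sqrt N$. \qed

\section{Proof for Lemma \ref{lem:log}}

\paragraph{Contraction at $\theta_0$.}
Let $\mathcal S$ be the set of strictly positive probability vectors. For a sequence $w$, put
\[
F_w^\theta(u)=\frac{A_w(\theta)u}{\one^\top A_w(\theta)u},\qquad F_w=F_w^{\theta_0}.
\]
As $A_w$ has no zero row, $F_w$ maps $\mathcal S$ into $\mathcal S$. By the theorem of \citet{Bi}, such a map does not expand Hilbert's projective metric, and it contracts by the factor $\tanh(\Delta/4)$ if its image has finite diameter $\Delta$.

If $|w|=k_0$, the image lies in the convex hull of the normalized positive columns of $A_w$. This is a compact subset of $\mathcal S$, so $F_w$ is a strict contraction. We can also choose a compact convex set $\mathcal K\subset\mathcal S$ that contains $F_w(\mathcal S)$ for all $|w|\ge k_0$, and $F_w(\pi)$ for all $w$, including the empty sequence. The Hilbert and Euclidean metrics are equivalent on compact subsets of $\mathcal S$. Hence there is $n\ge k_0$ such that, for $|w|=n$, the derivative of $F_w$ along the simplex has norm at most $1/4$ on $\mathcal K$.

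\paragraph{Complex perturbation.}
Let $\mathcal K_\delta$ be the closed $\delta$-neighborhood of $\mathcal K$ in $\{u\in\mathbb C^d:\one^\top u=1\}$. It is convex. By compactness, we can choose first $\delta$ and then a complex ball $\mathcal B'$ about $\theta_0$ so that the following hold for $\theta\in\mathcal B'$.
\begin{itemize}
\item[(i)] For $|w|=n$, the map $F_w^\theta$ is defined and $\frac12$-Lipschitz on $\mathcal K_\delta$, and $|F_w^\theta-F_w|\le\delta/2$ on $\mathcal K$.
\item[(ii)] For $|w|<n$, the point $F_w^\theta(\pi(\theta))$ is defined and lies in $\mathcal K_\delta$.
\item[(iii)] For $u\in\mathcal K_\delta$ and all $j$, the numbers $b(\theta)^\top u$, $b(\theta)^\top A_j(\theta)u$ and $b(\theta)^\top\pi(\theta)$ lie in a fixed compact convex subset of the open right half-plane.
\end{itemize}
By (i), each $F_w^\theta$ with $|w|=n$ maps $\mathcal K_\delta$ into itself. Split any sequence $x$ into an initial piece shorter than $n$ and blocks of length $n$. By (ii), $A_x(\theta)\pi(\theta)$ is then a nonzero multiple of a vector $u_\theta(x)\in\mathcal K_\delta$. If $x$ and $x'$ share their last $k$ symbols, (i) gives
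\[
|u_\theta(x)-u_\theta(x')|\le C2^{-\lfloor k/n\rfloor}.
\]

With principal logarithms and $u=u_\theta(x_{1:t-1})$,
\[
\ell_\theta(x_{1:t})=\log\big(b(\theta)^\top A_{x_t}(\theta)u\big)-\log\big(b(\theta)^\top u\big).
\]
By (iii) this is holomorphic in $\theta$, uniformly bounded, and Lipschitz in $u$. Cauchy's estimates give (a) on a smaller ball. For real $\theta$ the numbers in (iii) are real and hence positive, so $P_\theta(x)>0$.

\paragraph{Total mass.}
The matrix $\sum_jA_j(\theta)$ is a holomorphic perturbation of the primitive matrix $Q$. On a small complex ball, $\lambda$ is holomorphic and close to $1$, and the rest of the spectrum stays in a fixed disc of radius less than $\inf|\lambda|$. The functions $m_T/\lambda^T$ are therefore holomorphic and bounded uniformly in $T$. They equal $1$ at $\theta_0$. By Cauchy's estimates they stay within $1/2$ of $1$ on a smaller ball that does not depend on $T$. Taking logarithms and applying Cauchy's estimates again proves (b). \qed

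\section{Proof for Lemma \ref{lem:drift}}\label{app:drift}

\paragraph{The range of $\Gamma$.}
Under (D1), $\Gamma=\diag(\theta_0)-\theta_0\theta_0^\top$ with $\theta_0>0$. Its range consists of all tables with sum zero.

Under (D2), the range contains every table $z$ that has sum zero and is \emph{shift-consistent}, meaning $\sum_kz_{ijk}=\sum_kz_{kij}$. Indeed, for small $\eta>0$ the table $\theta_0+\eta z$ is the triple law of a stationary second-order Markov chain. Since all sequences have positive probability, \eqref{eq:kernel} holds for every trajectory. Averaging it under that chain gives $|\eta\,u^\top z|\le C|u|/N$ for $u\in\ker\Gamma$ and all $N$. Hence $z\perp\ker\Gamma$.

\paragraph{Part (a).}
Let $\Omega=I+\varepsilon\one^\top/|\varepsilon|^2$. Since $\one^\top\varepsilon=-|\varepsilon|^2$ and $U_0^\top\varepsilon=0$, we have $\one^\top\Omega=0$ and $U_0^\top\Omega=U_0^\top$. Define
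\[
z_{ijk}=\sum_{i',k'}\Omega_{ii'}\Omega_{kk'}(\theta_0)_{i'jk'}.
\]
Summing $z$ over $i$ or over $k$ gives zero. So in both designs $z=\Gamma u$ for some $u$.

Along the line $\theta_0+\eta z$ the bigram matrix is constant, and so are $U$, $\mu$ and $\Sigma$. Because $U_0^\top\Omega=U_0^\top$, the tensor $K$ is multiplied by $1+\eta$. Thus
\[
P_{\theta_0+\eta z}(x)=(1+\eta)^TP(x)\qquad\text{for every }x .
\]
Differentiating and using the Cauchy--Schwarz inequality,
\[
T=z^\top S(x)=u^\top\Gamma S(x)\le(u^\top\Gamma u)^{1/2}\sigma(x).
\]
The upper bound follows from $|S|\le CT$.

\paragraph{Part (b).}
A dot denotes a directional derivative at $\theta_0$. Put $l_f=U_0^\top f$ and $l_g=U_0^\top g$, so that $R^\top l_f=\one$ and $R^\top l_g=D^{-1}\nu$. By \eqref{eq:moments}, at $\theta_0$,
\[
l_f^\top\bar K=l_f^\top\Sigma,\qquad \bar Kl_g=\Sigma l_g,\qquad l_f^\top\Sigma l_g=1 .
\]
The perturbation formula for a simple eigenvalue then shows that $\dot\lambda$ is the derivative of
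\[
l_f^\top(\bar K-\Sigma)l_g=\sum_{ijk}\theta_{ijk}\,(Ul_g)_i\big[(\Pi\one)_j(Ul_f)_k-(Ul_f)_j\big].
\]
Differentiating the factor $\theta_{ijk}$ gives $\sum\dot\theta_{ijk}\,g_if_j\varepsilon_k$. This settles the case of known $U$.

For estimated $U$, the identity $\Pi_0\dot\Pi\Pi_0=0$ gives $U_0^\top\dot U=0$. Contracting any index of $\theta_0$ with a vector orthogonal to $\range(M)$ gives zero. So the terms containing $\dot Ul_f$ or $\dot Ul_g$ vanish. For the same reason we may replace $f_k$ by $1$ in the remaining term, which becomes $\one^\top\dot\Pi B_0g$.

Differentiating $(I-\Pi)BB^\top\Pi=0$ gives $\dot\Pi B_0B_0^\top=(I-\Pi_0)\dot BB_0^\top$. Since $g\in\range(B_0^\top)$,
\[
\one^\top\dot\Pi B_0g=\one^\top(I-\Pi_0)\dot Bg=-\sum_{ijk}\dot\theta_{ijk}\,g_i\varepsilon_j .
\]
This proves the formula for $\psi$.

Since $M^\top\varepsilon=0$, the variable $\varepsilon_{X_t}$ has mean zero given the earlier observations. Under (D1), the two terms of $\psi_{X_1X_2X_3}$ are therefore centered and uncorrelated. Under (D2) we have $g=f$, and
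\[
\sum_{t\le N}\psi_{X_tX_{t+1}X_{t+2}}=\sum_{t\le N}(f_{X_t}-\iota)f_{X_{t+1}}\varepsilon_{X_{t+2}}+O(1).
\]
The summands on the right are martingale differences. Both formulas for $\tau^2$ follow. \qed

\section{Proof for Lemma \ref{lem:typical}}

\paragraph{Convergence.}
Up to bounded terms, $S(X)$ and $H(X)$ are the sums over $t\le T$ of $\nabla\ell_\theta(X_{1:t})$ and $\nabla^2\ell_\theta(X_{1:t})$. By Lemma \ref{lem:log}(a), these summands extend to bounded functions of an infinite past, which the last $k$ symbols determine up to $C\gamma^k$.

Couple the HMM with a two-sided stationary copy so that the two agree after a time with geometric tails. Then $S(X)$ and $H(X)$ differ from the corresponding stationary sums by terms bounded in $L^2$. The ergodic theorem gives $H(X)/T\to\bar H:=\lim\E H(X)/T$ in probability.

We next use \citet[Theorem 21.1]{Bil} in the following form. If a bounded centered function of a stationary, exponentially $\phi$-mixing sequence is approximated exponentially well by functions of finitely many coordinates, then its normalized partial sums have a limiting variance and are asymptotically normal with that variance. Applied to $(h_t,X_t)$ and to each linear combination of coordinates, this gives
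\[
\frac{S-\E S}{\sqrt T}\dto\mathcal N(0,J),\qquad J=\lim\frac{\Cov(S)}T .
\]
Differentiating the finite sum $m_T=\sum_xP_\theta(x)$, whose terms are positive, gives
\[
\E S=\nabla\log m_T,\qquad \E H+\Cov(S)=\nabla^2\log m_T .
\]
By Lemma \ref{lem:log}(b), $\E S=T\psi+O(1)$ and $\bar H=\nabla^2\log\lambda-J$.

\paragraph{Nondegeneracy.}
The table $v$ has sum zero. Under (D2) it is shift-consistent, because $\nu$ is stationary for every $Q_\eta$. So $v\in\range(\Gamma)$ by Appendix \ref{app:drift}.

Under $\theta_\eta$, the pair $(X_{t+2},X_{t+1})$ has law $MQ_\eta\diag(Q_\eta^t\pi)M^\top$, where
\[
Q_\eta^t\pi=\nu+(1-\eta)^tQ^t(\pi-\nu).
\]
As $t\to\infty$, the derivative of this law at $\eta=0$ tends to $M(\nu\one^\top-Q)\diag(\nu)M^\top$. This matrix is nonzero, since $M$ and $Q$ have rank $d\ge2$.

Choose a nonzero entry, with value $\beta$, and let $n_T$ count the occurrences of the corresponding pair in $X_{1:T}$. Since $v^\top S$ is the score of the family $P_{\theta_\eta}$,
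\[
\Cov(n_T,v^\top S)=\partial_\eta\E_{\theta_\eta}n_T\big|_{\eta=0}=\beta T+o(T).
\]
Mixing gives $\Var(n_T)\le CT$. The Cauchy--Schwarz inequality now gives $v^\top Jv\ge\beta^2/C>0$.

Since $v\in\range(\Gamma)$, it follows that $\Gamma J\Gamma\ne0$. So $W^\top\Gamma W$ is a nonzero quadratic form in a standard Gaussian vector, and it has no atoms. \qed

\end{document}
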